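# The Price of Not Looking Back: Analysis of One-pass Acceptance Rules for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi Level Single Linkage inspects a whole random sample before choosing the starting points of its local searches. Locatelli and Schoen showed that it can be imitated, asymptotically, by a rule which accepts or rejects each point as soon as it is drawn.

We show that looking back can be removed from *every* method which selects starting points from an independent sample without using the outcomes of its local searches. If the method samples $n$ points, a one-pass rule with $2n-1$ points and the same expected number of searches finds each local optimum, for every objective function, with at least $1-1/e$ times the original probability. In the worst case over methods, as $n\to\infty$, no sample of size $O(n)$ gives a better constant. In the same regime, with $c$ times as many searches, the loss vanishes as $c\to\infty$ if and only if the sample is at least doubled. Above this threshold it lies between two negative powers of $c$. Methods which use the outcomes of their searches cannot in general be simulated in this way.

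**Key words:** Randomized algorithms, Multi Level Single Linkage, Simple Linkage, Local searches, Decoupling

## Introduction and basic definitions

We consider the maximization of a continuous function $f$ on $\Omega=[0,1]^d$ by two-phase methods. Such a method draws independent uniform points $X_1,X_2,\dots$, evaluates $f$ at each of them, and starts a local search from some of them. The *region of attraction* of a local optimum is the set of starting points which lead to it. All sets and rules are assumed measurable.

We say that a method *hits* a set $B\subseteq\Omega$ if it starts a search from a point of $B$. Hitting probabilities determine the usual measures of success. A region of attraction gives the probability of finding one optimum, and the sum over all regions gives the expected number of distinct optima found. The union of the regions of the optima above a given level gives the distribution of the best value found by the searches.

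### Look-back rules

A *look-back rule of size $n$* is any map $A$ which selects a subset of $X_1,\dots,X_n$ on the basis of these points, their function values and an independent random seed. A search is started from each selected point. The rule is *oblivious*: it does not use the outcomes of the searches. We write $q(f)$ for its expected number of searches and $p(f,B)$ for the probability that it hits $B$.

The main example is Multi Level Single Linkage, or MLSL (Rinnooy Kan and Timmer, 1987a, 1987b), in the form studied by Locatelli and Schoen (1996). At a decision epoch with $n$ points, it selects $X_i$ if no better sample point lies within distance

$$\delta_n=\frac1{\sqrt\pi}\Big(\sigma_M\,\Gamma(1+d/2)\,\frac{\log n}{n}\Big)^{1/d}. \tag{1}$$

One epoch defines a look-back rule, and so do all the epochs up to $n$ taken together. The topographical selection of Törn and Viitanen (1992) is another example.

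### One-pass rules

A *one-pass rule* may start a search at step $i$ only from $X_i$. Simple Linkage, or SL, is such a rule, as are the other Random Linkage methods (Locatelli and Schoen, 1999). It applies the MLSL test to the current point alone, with a parameter $\sigma$ in place of $\sigma_M$.

Locatelli and Schoen (1996) compared the two methods for $\sigma>1$ and $\sigma_M=\beta\sigma$, $\beta>1$, with a tolerance on function values and with boundary effects excluded. They showed that a start of MLSL from $X_i$ is shared by SL with probability asymptotically at least $(\beta^{\beta\sigma}-1)/(\beta^{\beta\sigma}-1+\beta)$. This agreement has a cost. By their estimates SL starts from $X_i$ with probability of order $i^{-\sigma}$, against $O(i^{-\beta\sigma}\log i)$ for MLSL, so the ratio is unbounded.

Their analysis suggests a general question: how much can any method gain by looking back? We compare methods by the regions they hit, and obtain the following answers:

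- every look-back rule has a one-pass version which loses only constant factors in sample size, expected number of searches and hitting probabilities, whatever the rule, $f$ and $d$;
- in the worst case over rules of large size, a factor $c$ in searches yields exactly a fraction $1-e^{-c}$ of the hitting probabilities, provided the sample is enlarged by a fixed factor of at least $1+c$;
- in the same regime, the smallest enlargement of the sample which allows this fraction to approach 1 as $c$ grows is exactly 2;
- an oblivious method which finds all local optima almost surely, with a finite expected number of searches, has a one-pass version with both properties.

Two lines of work outside global optimization are close to ours. Sabato and Hess (2016) reproduce in one pass the exact joint law of $k$ selections, possibly adaptive, from a pool of $n$ points. Their general emulator needs an expected sample of up to $n^2(en/(k-1))^{k-1}$ points, and they prove that exponential growth in $k$ is unavoidable if only $k$ selections are made. Our sample sizes do not depend on the number of selections.

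Correa, Dütting, Fischer and Schewior (2019) obtained a prophet inequality with constant $1-1/e$ from $n-1$ extra observations. In our terms they treat the rule which selects the largest value, and Theorem 1 carries their scheme and their argument over to arbitrary rules. To make the loss vanish, that scheme needs an unbounded enlargement of the sample. Reaching the factor 2 requires a different rule and a decoupling inequality, Lemma 5.

## 1. Theoretical comparison between look-back and one-pass rules

Given a look-back rule $A$ of size $n$, the *replacement rule* stores the first $n-1$ sample points in a list. At each later step it does the following:

1. it inserts the new point at a uniformly random position of the list;
2. it applies $A$ to the list, with a fresh seed, and starts a search from the new point if and only if $A$ selects it;
3. it deletes a uniformly random element of the list.

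We also need a measure of what the best one-pass rule can do. For $s\ge1$ and $c>0$, let $R(s,c)$ be the supremum of the numbers $r\in[0,1]$ with the following property. For all sufficiently large $n$, every $d$ and every look-back rule of size $n$, there is a one-pass rule which samples at most $sn$ points and which, for every $f$,

- starts at most $c\,q(f)$ searches on average;
- hits every $B$ with probability at least $r\,p(f,B)$.

The results below hold whether or not the one-pass rule may use the outcomes of its searches.

**THEOREM 1.** *Let $A$ be a look-back rule of size $n$, and let $t\ge1$. For every $f$ and $B$, the replacement rule stopped after $n-1+t$ points starts $t\,q(f)/n$ searches on average, and hits $B$ with probability at least*

$$\big(1-(1-1/n)^t\big)\,p(f,B).$$

**THEOREM 2.** *Let $s\ge1$ and $c>0$.*

*(a) $R(s,c)\le\min\{1-e^{-c},\,s-1\}$, and $R(s,c)=1-e^{-c}$ whenever $s\ge1+c$.*

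*(b) $\displaystyle\lim_{c\to\infty}R(s,c)=\min\{1,\,s-1\}$.*

*(c) If $s>2$, there are positive $\kappa_1,\kappa_2$, depending only on $s$, such that for all sufficiently large $c$*

$$c^{-\kappa_2}\le 1-R(s,c)\le c^{-\kappa_1}.$$

In the proofs we abbreviate $q(f)$ and $p(f,B)$ to $q$ and $p$.

*Proof of Theorem 1.* Suppose that before a step the list consists of $n-1$ independent uniform points. Let $Y$ be the enlarged list, $I$ the position of the new point and $U$ the seed. Then $Y$ consists of $n$ independent uniform points, and $I$ is uniform and independent of $(Y,U)$. A search is therefore started with probability $q/n$. The deletion again leaves $n-1$ independent uniform points, so the first claim follows by induction.

Let $i_B(Y,U)$ be the first position selected by $A$ whose point lies in $B$, and put $i_B=1$ if there is none. Call the step *marked* if $I=i_B(Y,U)$. Given $(Y,U)$, this event has probability exactly $1/n$. It is thus independent of $(Y,U)$.

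By induction, conditionally on no earlier step being marked, the list still consists of independent uniform points. Hence one of the $t$ steps is marked with probability $1-(1-1/n)^t$, and at the first marked step $(Y,U)$ has its unconditional law. At that step $A$ selects a point of $B$ with probability $p$. If it does, the first such point is the new one, and a search is started from it. ∎

*Proof of Theorem 2.* Lemmas 6 and 7 in the Appendix give the upper bound in (a). Theorem 1 with $t=\lfloor cn\rfloor$ gives the equality. Lemma 8 gives the left inequality in (c).

The remaining assertions follow from this claim: if $0<a\le1$ and $a<s-1$, there are positive $C,\alpha$, depending only on $a$ and $s$, such that

$$R(s,c)\ge a(1-\varepsilon)^3\qquad\text{whenever } 0<\varepsilon<1/2,\quad c\ge C\varepsilon^{-\alpha}. \tag{2}$$

Indeed, (b) follows by letting $a$ tend to $\min\{1,s-1\}$, and the right inequality in (c) follows by taking $a=1$.

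*The rule.* Choose $b\in(0,1)$ with $(1+2b)(1+a+b)<s$, and put $\lambda=(1+2b)n$. Draw independent Poisson numbers $N_1$ and $N_2$, with means $\lambda$ and $(a+b)\lambda$. The first $N_1$ sample points form a fixed pool $\eta$. If $N_1<(1+b)n$, no search is started.

Otherwise each of the next $N_2$ points $x$ undergoes $T$ independent *trials*. In a trial, $x$ and $n-1$ distinct random points of $\eta$ are put in random order and submitted to $A$ with a fresh seed. A search is started from $x$ if $A$ selects it in at least one trial.

Finally, we truncate the rule by doing nothing if $N_1+N_2>sn$. Given $N_1$ and $N_2$, each trial selects $x$ with probability $q/n$. The truncated rule therefore starts at most $sTq$ searches on average.

*The hitting probability.* Call a trial *good* if $x$ is the first point of the list which is selected and lies in $B$. Given $N_1$ and $N_2$, each trial is good with probability $p/n$. Let $\rho(x,\eta)$ be the probability of a good trial given $x$ and $\eta$, with $\rho=0$ if $|\eta|<(1+b)n$. We write $\eta+y$ and $\eta-y$ for the addition and removal of a point.

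A trial with pool $\eta+y$ avoids $y$ with probability $1-(n-1)/(|\eta|+1)$, and it is then a trial with pool $\eta$. Hence

$$\rho(x,\eta+y)\ge\rho(x,\eta)/K,\qquad K:=(1+b)/b. \tag{3}$$

For $|\eta|\ge(1+b)n+1$, let $\theta(\eta)$ be the probability that $A$ hits $B$ on a random list of $n$ distinct points of $\eta$. Each $x\in\eta$ enters this list with probability $n/|\eta|$, and every hit has exactly one first point. Thus

$$\theta(\eta)=\frac{n}{|\eta|}\sum_{x\in\eta}\rho(x,\eta-x)\le\sum_{x\in\eta}\rho(x,\eta-x).$$

Put $\gamma=\log(1/\varepsilon)$. Concavity gives $1-e^{-\gamma\theta}\ge(1-\varepsilon)\theta$ for $\theta\in[0,1]$. Since $\theta(\eta)$ has conditional mean $p$ given $N_1$,

$$E\Big[1-\exp\Big(-\gamma\sum_{x\in\eta}\rho(x,\eta-x)\Big)\Big]\ge(1-\varepsilon)\,p\;P\big(N_1\ge(1+b)n+1\big). \tag{4}$$

The pool is a Poisson process with intensity $\Lambda(dx)=\lambda\,dx$. In the untruncated rule, given $\eta$, the number of points which have a good trial is Poisson with mean

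$$(a+b)\int\big(1-(1-\rho(x,\eta))^T\big)\Lambda(dx)\ \ge\ (a+b)\int\big(1-e^{-T\rho(x,\eta)}\big)\Lambda(dx).$$

Take $T=\lceil\gamma K^J\rceil$, with $J$ as in Lemma 5. By that lemma, (3) and (4), some trial is good with probability at least

$$a(1-\varepsilon)^3\,p\;P\big(N_1\ge(1+b)n+1\big).$$

By the union bound, truncation lowers this probability by at most

$$p\,T\,E\big[(N_2/n)\,\mathbf 1\{N_1+N_2>sn\}\big].$$

As $n\to\infty$, we have $P(N_1\ge(1+b)n+1)\to1$ and $P(N_1+N_2>sn)\to0$, while $N_2/n$ has bounded second moment. A good trial causes a hit. The truncated rule thus hits $B$ with probability at least $(a(1-\varepsilon)^3-o(1))p$, uniformly in $A$, $f$, $B$ and $d$.

Since $J=O(\log(1/\varepsilon))$ for fixed $b$, we have $sT\le C\varepsilon^{-\alpha}$. This proves (2). ∎

### 1.1. The case of MLSL

Let $A$ be the MLSL test at the single epoch $n$. The replacement rule only needs to know whether the new point is selected. It is therefore SL with two changes: the threshold is frozen at the value (1), and one random point is forgotten at each step. No distances are stored, and each test can stop at the first better neighbor.

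With $2n-1$ points this rule starts exactly as many searches as $A$ on average, and retains at least 63% of every hitting probability. With $4n-1$ points and three times as many searches it retains at least 95%. These statements hold for every $n$, $d$, $\sigma_M$ and $f$. They require neither a tolerance on function values nor an assumption about the boundary.

## 2. A generalization and its limits

The classical theory concerns methods which are never stopped. Let $M$ be such a method. At each step $n$ it may start searches from any of $X_1,\dots,X_n$ not used before, on the basis of these points, their values and a seed. In particular, $M$ is oblivious.

**THEOREM 3.** *For every such $M$ and every integer $\ell\ge1$ there is a one-pass method $M'$ such that, for every $f$ and $B$:*

*(a) the expected total number of searches of $M'$ is $\ell+1$ times that of $M$;*

*(b) for every $n$,*

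$$P(M'\text{ hits }B\text{ within }16\ell n\text{ steps})\ge(1-e^{-\ell/2})\,P(M\text{ hits }B\text{ within }n\text{ steps});$$

*(c) $P(M'\text{ ever hits }B)\ge P(M\text{ ever hits }B)$.*

*Proof.* For $j\ge0$, let $A_j$ be the rule of size $2^j$ which selects the points used by $M$ at the steps in $(2^{j-1},2^j]$. Let $p_j$ be its probability of hitting $B$.

On the odd steps, $M'$ runs $\ell$ copies of the replacement rule for $A_0$, then $\ell$ copies for $A_1$, and so on. Each copy for $A_j$ uses fresh points and $t=2^j$. By Theorem 1, these copies together start $\ell$ times as many searches as $M$ on average, and each copy for $A_j$ hits $B$ with probability at least $p_j/2$.

Let $n\le2^h<2n$, and let $p$ be the probability that $M$ hits $B$ within $n$ steps. Then $\sum_{j\le h}p_j\ge p$. The copies with $j\le h$ are independent and use fewer than $8\ell n$ points. One of them hits $B$ with probability at least $1-e^{-\ell p/2}\ge(1-e^{-\ell/2})p$. This proves (b).

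On the even steps, $M'$ reproduces the exact law of the sequence of starting points of $M$, with no bound on the delay. This gives (a) and (c). We adapt the rejection sampling of Sabato and Hess (2016).

List the starts of $M$ in order of time, breaking ties by index. Let $\mathcal H_r$ record the times, indices and points of the first $r$ starts. Given $\mathcal H_r$, the seed and the other sample points are distributed as fresh ones conditioned on reproducing $\mathcal H_r$. This condition involves finitely many points. It has positive probability almost surely, because times and indices take countably many values.

Having generated $\mathcal H_r$, keep its points at their indices and redraw the seed and the other points until $\mathcal H_r$ is reproduced. Continue that virtual run of $M$ until its next start, at time $\tau$ from index $i$, say. If there is no next start, no further search is made on the even steps.

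Otherwise redraw the seed and the unfixed points up to time $\tau$, always drawing the point of index $i$ last. Repeat until the run reproduces both $\mathcal H_r$ and $(\tau,i)$, and then start a search from that last point. This generates $\mathcal H_{r+1}$ with the correct conditional law. The virtual runs need no local searches, since $M$ is oblivious. ∎

A filter which discards only starts leading to an optimum already found can be added to any of our rules without changing the set of optima found. General use of the outcomes is a different matter, as the next result shows.

**THEOREM 4.** *For every $C\ge1$ and $\varepsilon\in(0,1)$ there are an integer $k$ and, for each large $n$, a finite family of smooth functions on $[0,1]$ with the following properties, the local search being gradient flow.*

*(a) A method which samples $n$ points, starts at most $k$ searches, and then starts one more in the light of their outcomes, finds a global optimum of every member with probability $1-o(1)$.*

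*(b) Every one-pass rule with at most $n^C$ points and at most $n^{1-\varepsilon}$ searches, even if it uses their outcomes, finds a global optimum with probability $o(1)$ on some member.*

*Proof.* We use the functions (7) of the Appendix, with all $h_v=1$ and $w=n^{-C-1}$. Fix $k\ge3$ with $\varepsilon(k-1)>C-1$. Put $Q=\lfloor n^k/\log n\rfloor$ and $V=\lfloor n/\log n\rfloor$, and take equal cells indexed by $(u,v)\in\mathbb Z_Q\times\mathbb Z_V$.

Call a $k$-element subset of $\mathbb Z_Q$ *special* if its sum is zero. Draw $S$ uniformly from $\mathbb Z_V$. Independently for each special set $e$, draw *shares* $(r_{e,u})_{u\in e}$ in $\mathbb Z_V$, uniformly subject to having sum $S$. The targets are the cells with $v=S$. The peak value of any other cell $(u,v)$ is a number in $(1,2)$ which encodes the list $(r_{e,u})_{e\ni u}$.

(a) For the $\binom nk$ subsets of $k$ sample points, the events that their indices $u$ sum to zero are pairwise independent and have probability $1/Q$. As $\binom nk/Q\to\infty$, Chebyshev's inequality shows that one of them occurs with probability $1-o(1)$. Also with probability $1-o(1)$, the sampled indices $u$ are distinct and some sample point lies in a target. The $k$ searches from a special set either hit a target or reveal $S$. In the latter case one more search suffices.

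(b) Let $N=n^{1-\varepsilon}$. Consider the null model, in which there are no targets and all shares are independent and uniform. At each step the new point completes a special set with indices already searched with probability at most $N^{k-1}/Q$. For an independent uniform $S$, a cell with $v=S$ is searched with probability at most $N/V$.

Now fix $S$, the seed of the rule, and a sample which avoids the cores. A history of searches which contains neither a complete special set nor a cell with $v=S$ has the same probability in the two models, because the shares it reveals are independent and uniform in both. The average probability of success is therefore at most

$$n^CN^{k-1}/Q+N/V+n^Cw=o(1).\qquad∎$$

## Conclusions

The similarity between SL and MLSL is an instance of a general fact. For oblivious methods, looking back improves sample size, expected number of searches and hitting probabilities by constant factors only. In the worst case and for large samples, an equal number of searches retains a fraction $1-1/e$ of the hitting probabilities. A doubled sample is necessary and sufficient for a constant factor in searches to bring this fraction arbitrarily near to 1.

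We have counted sample points and local searches, but not the cost of evaluating the rule. For a single epoch of MLSL this cost is that of the SL test; for other rules it may be larger. The upper bounds on $R$ use specially constructed rules, so better constants may be possible for MLSL itself. The exact value of $R(s,c)$ for $c>s-1>0$ remains open.

## Appendix

The first lemma compares two ways of testing points against a Poisson pool. On the right of (5), each point of the pool is tested against the others. On the left, new independent points are tested against the pool.

**LEMMA 5.** *Let $\eta$ be a Poisson process with finite intensity measure $\Lambda$. Let $K>1$, and let $\rho\ge0$ satisfy $\rho(x,\xi+y)\ge\rho(x,\xi)/K$ for all points $x,y$ and finite configurations $\xi$. For $a,b,\varepsilon\in(0,1]$ put*

$$L=\frac{2K}{b}\log\frac{2K}{b\varepsilon},\qquad J=\big\lceil 2L+\log(1/\varepsilon)\big\rceil .$$

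*If $\gamma>0$ and $T\ge\gamma K^J$, then*

$$E\Big[1-\exp\Big(-(a+b)\!\int\!\big(1-e^{-T\rho(x,\eta)}\big)\Lambda(dx)\Big)\Big]\ \ge\ a(1-\varepsilon)^2\,E\Big[1-\exp\Big(-\gamma\sum_{x\in\eta}\rho(x,\eta-x)\Big)\Big]. \tag{5}$$

*Proof.* For $j\ge0$ and $0\le u\le a$ define

$$\varphi_j=1-e^{-\gamma K^j\rho},\qquad H_j(\eta)=\int\varphi_j(x,\eta)\,\Lambda(dx),$$

$$W_j=e^{-(b+u)H_j(\eta)}\prod_{x\in\eta}\big(1-(a-u)\varphi_j(x,\eta-x)\big),\qquad D_j(u)=1-E\,W_j .$$

The variables $W_j$ are non-increasing in $j$, and the left side of (5) is at least $D_J(a)$. For numbers $z_i\in[0,1]$, the function $t\mapsto1-\prod_i(1-tz_i)$ is concave on $[0,1]$ and vanishes at 0. Hence

$$D_0(0)\ge a\,E\Big[1-\prod_{x\in\eta}\big(1-\varphi_0(x,\eta-x)\big)\Big].$$

The last expectation is the one on the right of (5). It is thus enough to prove that $D_J(a)\ge(1-\varepsilon)^2D_0(0)$.

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1): for $F\ge0$,

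$$E\sum_{x\in\eta}F(x,\eta-x)=E\int F(x,\eta)\,\Lambda(dx).$$

The derivative of $W_j$ in $u$ is bounded by $|\eta|$ plus the total mass of $\Lambda$, so we may differentiate under the expectation. This gives

$$D_j'(u)=E[H_jW_j]-E\int\varphi_j(x,\eta)\,e^{-(b+u)H_j(\eta+x)}\prod_{y\in\eta}\big(1-(a-u)\varphi_j(y,\eta-y+x)\big)\,\Lambda(dx).$$

For $j\ge1$, the hypothesis on $\rho$ gives $\varphi_j(\cdot,\xi+x)\ge\varphi_{j-1}(\cdot,\xi)$. The integrand is therefore at most $\varphi_j(x,\eta)W_{j-1}$, and

$$D_j'(u)\ge-E\big[H_j(W_{j-1}-W_j)\big].$$

We claim that

$$H_j(W_{j-1}-W_j)\le L(W_{j-1}-W_j)+\varepsilon(1-W_j). \tag{6}$$

This is clear if $H_j\le L$, so suppose that $H_j>L$. From $1-e^{-Kz}\le K(1-e^{-z})$ we get $H_j\le KH_{j-1}$. Using $ze^{-z}\le e^{-z/2}$,

$$H_jW_{j-1}\le H_je^{-bH_j/K}\le\frac Kb\,e^{-bL/(2K)}=\frac\varepsilon2 .$$

Moreover $W_j\le e^{-bL}\le1/2$, and (6) follows.

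Taking expectations in (6) yields $D_j'\ge LD_{j-1}-(L+\varepsilon)D_j$. The non-negative functions $g_j(u)=e^{(L+\varepsilon)u}D_j(u)$ thus satisfy $g_j'\ge Lg_{j-1}$ and $g_j(0)\ge D_0(0)$. By induction,

$$g_j(u)\ge D_0(0)\sum_{i<j}\frac{(Lu)^i}{i!}.$$

Consequently $D_J(a)\ge e^{-\varepsilon}D_0(0)\,P(Z<J)$, where $Z$ is Poisson with mean $La$. Markov's inequality applied to $e^Z$ gives $P(Z\ge J)\le e^{(e-1)L-J}\le\varepsilon$, which completes the proof. ∎

The remaining lemmas share one construction, with $d=1$. Let $\psi$ be a $C^\infty$ function which vanishes outside $(-1/2,1/2)$, with $\psi(0)=1$ and $t\psi'(t)<0$ for $0<|t|<1/2$. Divide $[0,1]$ into intervals, called *cells*. On cell $v$, let $t$ be the displacement from the center in units of the cell length, and put

$$f=h_v\,\psi(t)+(y_v-h_v)\,\psi(t/w),\qquad 1\le h_v<2,\quad h_v\le y_v\le3,\quad 0<w<1. \tag{7}$$

Each cell has one local maximum, of value $y_v$, and its interior is the region of attraction of that maximum under gradient flow. The cells with $y_v=3$ are the *targets*, and $B$ denotes their union. The *core* of a cell is the part where $|t|<w/2$. A function value outside the core reveals only $h_v$. A rule which starts a search in a cell is allowed to learn $f$ on the whole cell.

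In Lemmas 6–8 we have $y_v=h_v$ off the targets. Let $f_0$ be obtained by putting $y_v=h_v$ in every cell. Run a one-pass rule on $f$ and on $f_0$, with the same seed and the same sample of at most $sn$ points. Unless a point falls in a core, the decisions agree up to and including the first start from $B$. Hence

$$P_f(\text{hit }B)\le P_{f_0}(\text{hit }B)+snw. \tag{8}$$

**LEMMA 6.** *$R(s,c)\le1-e^{-c}$.*

*Proof.* Fix $k\ge2$. Take $G=\lfloor n^{1+1/k}\rfloor$ groups of $k$ cells, all of equal length, with $h_v=1$ and $w=n^{-2}$. Choose one target in each group, uniformly and independently.

The rule $A$ looks for the first group whose cells all contain sample points, and selects one point from each of these cells. Thus $q\le k$ for every function, and $A$ hits $B$ whenever such a group exists.

In a Poisson sample of mean size $n/2$, the groups are filled independently, each with probability asymptotic to $(2k)^{-k}/n$. Such a sample has at most $n$ points with probability tending to 1, and $G/n\to\infty$. So $p\to1$, uniformly in the choice of the targets.

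On $f_0$, a competing one-pass rule starts $N$ searches, with $EN\le ck$, and its run is independent of the targets. Each new point falls in a group already searched with probability at most $ck/G$. Two searches therefore share a group with probability at most $snck/G=o(1)$. If no two do, the conditional probability of a hit is $1-(1-1/k)^N$.

By Jensen's inequality and (8), some choice of the targets is hit with probability at most $1-(1-1/k)^{ck}+o(1)$. Let $n\to\infty$ and then $k\to\infty$. ∎

**LEMMA 7.** *$R(s,c)\le s-1$.*

*Proof.* We use the secret sharing idea of Shamir (1979). Fix $n$, and let $Q$ be a large prime. Take $Q$ equal cells indexed by $\mathbb Z_Q$, and $w=Q^{-2}$. Let $g$ be a uniformly random polynomial over $\mathbb Z_Q$ of degree at most $n-1$, and let $S$ be its coefficient of degree $n-1$. Put $h_v=1+g(v)/Q$, with $g(v)\in\{0,\dots,Q-1\}$. The only target is cell $S$.

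From $n$ points in distinct cells and outside the cores, the rule $A$ recovers $g$ by interpolation. It then selects the sample point in cell $S$, if there is one. On data not of this form it selects nothing. Thus $q\le1$ for every function, and $p\ge(1-o(1))\,n/Q$ as $Q\to\infty$, uniformly in $g$.

The values of $g$ at any $n-1$ arguments are jointly independent of $S$. Hence the first $n-1$ decisions of a competing one-pass rule on $f_0$ are independent of $S$, and they hit the target with probability at most $c/Q$. Each later point lies in the target with probability $1/Q$.

By (8), for some $g$ the probability of a hit is at most $(c+sn-n+1)/Q+snQ^{-2}$. Letting $Q\to\infty$, the guaranteed fraction is at most $(c+sn-n+1)/n$. This tends to $s-1$ as $n\to\infty$. ∎

**LEMMA 8.** *If $c\ge1$ and $m=\lceil9s\rceil$, then $1-R(s,c)\ge\frac12(12c)^{1-2^m}$.*

*Proof.* Put $\pi_i=(12c)^{1-2^i}$, so that $\pi_0=1$ and $\pi_{i+1}=\pi_i^2/(12c)$. For $0\le i<m$, let $j_i$ be the least integer with $2^{j_i/2}\ge4c/\pi_i$. Then $2^{j_i/2}<6c/\pi_i$. Fix an integer $\Delta\ge\max_i j_i$ with $e^{-2\Delta}\le\pi_m/2$, and let $n$ be large.

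Assign a cell of length $2/n$ to each node of a complete binary tree with levels $0,\dots,\Delta-1$. The rest of $[0,1]$ is one further cell, and all $h_v=1$. The targets are the nodes of a uniformly random path from the root to a leaf.

The rule $A$ selects one sample point from each occupied node which has no occupied ancestor. For every function,

$$q\le\sum_{j\ge0}2^je^{-2j}<2 .$$

It hits the path whenever a node of the path is occupied, so $p\ge1-e^{-2\Delta}\ge1-\pi_m/2$.

Run a competing one-pass rule on $f_0$. It starts at most $2c$ searches on average, and its run is independent of the path. Cover its steps by $m$ blocks of length $\lfloor n/8\rfloor$. We show by induction that the path is not hit during the first $i$ blocks with probability at least $\pi_i$.

Let $j=j_i$. Independently of the past, all the points of block $i+1$ avoid the top $j$ nodes of the path with probability at least $(1-2j/n)^{n/8}$. For large $n$ this exceeds $2^{-j/2}$. A search from level $j$ or deeper lies on the path with probability at most $2^{-j}$. The probability of no hit in the first $i+1$ blocks is therefore at least

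$$2^{-j/2}\pi_i-2c\,2^{-j}\ \ge\ 2^{-j/2}\pi_i/2\ \ge\ \pi_{i+1}.$$

Finally, apply (8) and let $w\to0$. The guaranteed fraction is at most $(1-\pi_m)/(1-\pi_m/2)\le1-\pi_m/2$. ∎

## References

Correa, J., Dütting, P., Fischer, F. and Schewior, K.: 2019, 'Prophet Inequalities for I.I.D. Random Variables from an Unknown Distribution', *Proceedings of the ACM Conference on Economics and Computation*; arXiv:1811.06114.

Last, G. and Penrose, M.: 2017, *Lectures on the Poisson Process*, Cambridge University Press.

Locatelli, M. and Schoen, F.: 1996, 'Simple Linkage: Analysis of a Threshold-accepting Global Optimization Method', *Journal of Global Optimization* **9**, pp. 95–111.

Locatelli, M. and Schoen, F.: 1999, 'Random Linkage: a Family of Acceptance/Rejection Algorithms for Global Optimisation', *Mathematical Programming* **85**, pp. 379–396.

Rinnooy Kan, A.H.G. and Timmer, G.T.: 1987a, 'Stochastic Global Optimization Methods. Part I: Clustering Methods', *Mathematical Programming* **39**, pp. 27–56.

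Rinnooy Kan, A.H.G. and Timmer, G.T.: 1987b, 'Stochastic Global Optimization Methods. Part II: Multi Level Methods', *Mathematical Programming* **39**, pp. 57–78.

Sabato, S. and Hess, T.: 2016, 'Interactive Algorithms: from Pool to Stream', *Proceedings of the Conference on Learning Theory*; arXiv:1602.01132.

Shamir, A.: 1979, 'How to Share a Secret', *Communications of the ACM* **22**, pp. 612–613.

Törn, A. and Viitanen, S.: 1992, 'Topographical Global Optimization', in C.A. Floudas and P.M. Pardalos (eds.), *Recent Advances in Global Optimization*, Princeton University Press, pp. 384–398.
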